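# INDEPENDENT PRODUCTS OF INFINITE SEQUENCES: STRONG LAWS AND COUNTABLE ADDITIVITY WITHOUT A CONTINUITY AXIOM

Claude

*Autonomous unpublished manuscript*

**Abstract.** For finitely many variables, epistemic independence and factorisation lead to the same least-committal joint model. We study both notions for an infinite sequence of finite-valued variables, with irrelevance imposed in Walley's conglomerable sense between any two disjoint subfamilies. We show that they can do the work of a continuity axiom. We first determine, using the axiom of choice, when an independent product exists on all gambles: for fair coins there is none. On Borel gambles, and for marginal lower probabilities bounded away from zero, independence alone implies the first Borel–Cantelli lemma for events that depend on finitely many variables. It therefore implies the strong law of large numbers and, for precise marginals, every Borel almost sure property of the product measure. Our main result concerns arbitrary marginals: a strongly factorising independent product that is stationary, or has universally measurable conditionals, satisfies Ville's inequality and is at least as precise as the game-theoretic model of Shafer and Vovk. For precise marginals bounded away from zero, the countably additive product measure is the only strongly factorising independent product. For identical marginals, we find the least-committal such product that is invariant under passing to subsequences. Neither independence nor factorisation implies Ville's inequality by itself.

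*Key words and phrases.* Epistemic independence, factorisation, independent natural extension, countable additivity, strong law of large numbers, supermartingale.

## 1. Introduction

**Background and motivation.** A fair coin is tossed independently, again and again. Must a rational subject be sure that the frequency of heads converges to one half? In Kolmogorov's theory she must, because countable additivity fixes the probability of this event. The behavioural theories of de Finetti [6] and Walley [22] have no such axiom, and the usual answer there is that she need not: assessments about finitely many tosses say nothing about a limit.

This answer has shaped the literature. De Cooman and Miranda [4] state their strong law for coherent lower previsions in a finitary form. Cozman [2] obtains the limit form by assuming countable additivity. The finitely additive strong laws of Purves and Sudderth [13] and Karandikar [7] concern one particular, regular, extension of a strategic measure. Shafer and Vovk [16] build a passage to the limit into their definition of upper expectation. T'Joens, De Bock and de Cooman [20] characterise the same model by axioms, one of which is a continuity axiom. In each case, something is added to coherence and independence.

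The work of de Cooman, Miranda and Zaffalon [5] gives a reason to look at the question again. They compare two notions of independence for finitely many variables. *Many-to-many independence* says that any subfamily is epistemically irrelevant to any disjoint subfamily. *Strong factorisation* generalises the product rule. Both lead to the same least-committal model, the independent natural extension, and the authors suggest concentrating on products that have both properties.

For an infinite sequence, many-to-many independence includes a judgement with no finite counterpart: that one infinite subfamily, such as the odd-numbered tosses, is irrelevant to another, and conversely. This paper is about the consequences of that judgement.

**Aims and contributions.** After the preliminaries in Section 2, we show in Section 3 that the judgement is too strong to be imposed on all gambles. An independent product exists there only in nearly degenerate cases, which we characterise. We work with Borel gambles from then on.

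In Section 4, we answer the opening question affirmatively. If the marginal lower probabilities are bounded away from zero, every independent product satisfies the first Borel–Cantelli lemma for finitary events. For fair coins, it gives lower probability one to *every* Borel set of Lebesgue measure one.

Section 5 brings in factorisation. We measure the failure of monotone convergence on a subfamily by a number between zero and one, and prove that these numbers add up to at most one over disjoint subfamilies.

This leads to the main result, in Section 6. For arbitrary marginals, a strongly factorising independent product that is stationary, or has universally measurable conditionals, respects every supermartingale bound. For precise marginals bounded away from zero neither side condition is needed, and the product must be the countably additive one. In this setting, then, countable additivity follows from taking the two approaches to independence in Ref. [5] together.

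In Section 7 we identify, for identical marginals, the least-committal strongly factorising independent product that is invariant under passing to subsequences. Section 8 lists what remains open. Proofs are in Appendix A and counterexamples in Appendix B.

Walley's conditioning includes conglomerability, and this is essential here. Conglomerability in *every* countable partition is known to force countable additivity [15]. We use only partitions generated by subfamilies of the variables, and Example 2 shows that these do not suffice without factorisation. For two variables with infinite ranges, Miranda and Zaffalon [11] found that the independent natural extension need not exist, and De Bock [3] recovered existence by giving up conglomerability. Behind several of our arguments lies a familiar obstruction of this kind: of two independent random integers, each cannot be almost surely larger than the other. Other borrowed ideas are credited where they are used.

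## 2. Coherent previsions for a sequence of variables

2.1. **Gambles and upper previsions.** For each $n\in\mathbb N=\{1,2,\dots\}$, let $X_n$ take values in a finite set $\mathscr X_n$ with at least two elements. For $R\subseteq\mathbb N$, let $\mathscr X_R:=\prod_{n\in R}\mathscr X_n$, with the product topology, and let $\Omega:=\mathscr X_{\mathbb N}$. A *gamble* is a bounded real function on $\Omega$. We write $\mathscr B_R$ for the Borel gambles that depend only on $X_R$, and $\mathscr B:=\mathscr B_{\mathbb N}$. A gamble or event is *finitary* if it depends on finitely many variables. The *section* $f(\cdot,x_I)$ is the gamble obtained from $f$ by fixing $X_I=x_I$. We identify events with their indicators.

It is convenient to work with upper previsions. A *coherent upper prevision* $\overline P$ is a subadditive and non-negatively homogeneous real functional with $\overline P(f)\le\sup f$. Its conjugate is $\underline P(f):=-\overline P(-f)$. It is monotone, additive for constants, and continuous under uniform convergence. By the Hahn–Banach theorem, each value $\overline P(f)$ is attained by a linear prevision $P\le\overline P$. An event is *null* if its upper probability is zero.

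We are given coherent marginals $\overline P_n$ on the gambles on $\mathscr X_n$. We call them *uniformly positive* if
$$c:=\inf_{n}\min_{x\in\mathscr X_n}\underline P_n(\{x\})>0 .$$
When the marginals are precise, that is, linear, $\lambda$ denotes their countably additive product and its expectation operator.

For finite $N$, the independent natural extension is given by [5, Theorem 16]:
$$\overline E_N(f)=\inf_{h_n\in\mathscr B_N}\ \max_{x\in\mathscr X_N}\Big[f(x)-\sum_{n\in N}\big[h_n(x)-\overline P_n(h_n(\cdot,x_{N\setminus\{n\}}))\big]\Big].\tag{1}$$
For precise marginals it coincides with $\lambda$ on $\mathscr B_N$ [5, Proposition 10].

2.2. **Independent products.** If $X_I$ is irrelevant to the other variables, then the upper prevision of $f$ conditional on $X_I=x_I$ is $\overline P(f|x_I):=\overline P(f(\cdot,x_I))$.

**Definition 1** (Independent product). A coherent upper prevision $\overline P$ with marginals $\overline P_n$, defined on $\mathscr B$ or on all gambles, is a (many-to-many) *independent product* if for every $I\subseteq\mathbb N$ and every $f$ in its domain
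$$\overline P(f)\le\sup_{x_I\in\mathscr X_I}\overline P(f(\cdot,x_I)).\tag{I}$$

So a price at which our subject would sell $f$, whichever value of $X_I$ she learned, is one at which she will sell it now. On all gambles, (I) is equivalent to Walley's conglomerative condition $\overline P(f-\overline P(f|X_I))\le0$ [22, Section 6.3]. It implies the Generalised Bayes Rule, by the argument in the proof of [5, Proposition 32], and so amounts to weak coherence with all the conditional models. It also makes sense on $\mathscr B$ when $\overline P(f|X_I)$ is not Borel.

Ref. [5] asks for strong coherence, which is more demanding. Our results about all independent products therefore hold for that notion too. For the products that we construct, we verify (I) only.

**Definition 2** (Strong factorisation [5]). $\overline P$ is *strongly factorising* if $\overline P(fg)=\overline P(f\,\overline P(g))$ for all disjoint $I,O\subseteq\mathbb N$, all non-negative $f\in\mathscr B_I$ and all $g\in\mathscr B_O$.

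We shall use only the consequence that $\overline P(fg)=\overline P(f)\overline P(g)$ when $g$ is non-negative too.

**Definition 3.** A coherent upper prevision $\overline P$ on $\mathscr B$ is *measurable* if $x_I\mapsto\overline P(f(\cdot,x_I))$ is universally measurable for all $f\in\mathscr B$ and $I\subseteq\mathbb N$. When the sets $\mathscr X_n$ coincide, it is *stationary* if $\overline P(f(X_2,X_3,\dots))=\overline P(f)$ for all $f\in\mathscr B$. It is *spreadable* if $\overline P(f(X_{n_1},X_{n_2},\dots))=\overline P(f)$ for all $f\in\mathscr B$ and all $n_1<n_2<\cdots$.

2.3. **Supermartingales.** A *supermartingale* is a sequence of gambles $Z_n\in\mathscr B_{\{1,\dots,n\}}$, $n\ge0$, such that
$$\overline P_n(Z_n(x_1,\dots,x_{n-1},\cdot))\le Z_{n-1}(x_1,\dots,x_{n-1})$$
for all $n\ge 1$ and all histories. It *bets on* $R$ if $Z_n=Z_{n-1}$ for all $n\notin R$. It *lives on* $R$ if, in addition, every $Z_n$ belongs to $\mathscr B_R$. If $Z$ bets on $R$, then fixing the variables outside $R$ gives a supermartingale that lives on $R$.

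The *game-theoretic upper expectation* of a gamble $f$ is the infimum of $Z_0$ over all supermartingales $Z$ that are bounded below and satisfy $\liminf_nZ_n\ge f$ [16, 20].

**Proposition 1.** *Let $\overline P$ be an independent product.*

(i) *If $f,g\ge0$ depend on disjoint sets of variables, then $\overline P(fg)\le\overline P(f)\overline P(g)$ and $\underline P(fg)\ge\underline P(f)\underline P(g)$.*

(ii) *For finite $N$, $\overline P\le\overline E_N$ on $\mathscr B_N$. For precise marginals, $\overline P=\lambda$ on finitary gambles.*

(iii) *$\overline P(Z_n)\le Z_0$ for every supermartingale $Z$ and every $n$.*

## 3. Independent products on all gambles

Finitely many marginals always have an independent product [5, Proposition 12]. For a sequence this is the exception.

**Theorem 2.** *The marginals have an independent product on the set of all gambles if and only if*
$$\sum_{n=1}^\infty\Big(1-\max_{x\in\mathscr X_n}\overline P_n(\{x\})\Big)<\infty .$$

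Identical marginals therefore have such a product only if some outcome has upper probability one. The proof uses the axiom of choice. It repeats the decompositions of Sierpiński [17] and Kuratowski [9] through all cardinals, so that no continuum hypothesis is needed.

*From now on, independent products are defined on $\mathscr B$.* On this domain they always exist (Proposition 10).

## 4. Strong laws from epistemic independence

Example 1 gives a stationary, strongly factorising model for fair coins that satisfies (I) whenever $I$ is finite or cofinite, and for which every non-empty Borel tail event has upper probability one. Imposing (I) for all $I$ changes this completely.

**Theorem 3** (Borel–Cantelli lemma). *Let $\overline P$ be an independent product of uniformly positive marginals. If $A_1,A_2,\dots$ are finitary events with $\sum_k\overline P(A_k)<\infty$, then $\overline P(\limsup_kA_k)=0$.*

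The proof first moves the events to disjoint blocks of variables, adapting Bartoszyński's decomposition of null sets [1]. Unused variables then distribute the blocks over two subfamilies. If infinitely many of the events occur, some occur in each subfamily, and mutual irrelevance makes this arbitrarily unlikely.

**Corollary 4.** *Let $\overline P$ be an independent product of uniformly positive marginals.*

(i) *For uniformly bounded gambles $h_n$ on $\mathscr X_n$, the event*
$$\liminf_n\frac1n\sum_{i\le n}[h_i-\underline P_i(h_i)]\ge0\quad\text{and}\quad\limsup_n\frac1n\sum_{i\le n}[h_i-\overline P_i(h_i)]\le0$$
*has lower probability one.*

(ii) *If the marginals are precise, then $\underline P(A)=1$ for every Borel set $A$ with $\lambda(A)=1$.*

The second statement covers the law of the iterated logarithm and every other Borel almost sure law at once. It still falls short of countable additivity. In Example 2, open sets of arbitrarily small Lebesgue measure have upper probability one.

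## 5. Factorisation and continuity

5.1. **Products of dominated previsions.** Ref. [5] conjectures that no factorising product is more precise than the strong product. For two variables this has since been established; see Refs. [11, 12]. We need the following version.

**Proposition 5.** *Let $\overline P$ be a strongly factorising independent product, and let $R_1,\dots,R_r$ be disjoint. Let $P_j$ be a linear prevision on $\mathscr B_{R_j}$ with $P_j\le\overline P$. For finitely many gambles $f_{k,j}\in\mathscr B_{R_j}$,*
$$\overline P\Big(\sum_k\prod_jf_{k,j}\Big)\ge\sum_k\prod_jP_j(f_{k,j}).$$

5.2. **The defect of a subfamily.**

**Definition 4** (Defect). The *defect* $\delta(R)$ of $R\subseteq\mathbb N$ is the smallest $d\in[0,1]$ such that
$$\overline P\big((1-d)g+d\,g_1\big)\le\sup_k\overline P(g_k)\tag{2}$$
for every uniformly bounded non-decreasing sequence $g_1,g_2,\dots$ in $\mathscr B_R$, with pointwise limit $g$.

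The numbers $d$ for which (2) always holds form a closed interval containing $1$. The defect is zero exactly when $\overline P$ is continuous from below on $\mathscr B_R$.

**Theorem 6** (Defect inequality). *For a strongly factorising independent product and disjoint sets $R_1,\dots,R_r$,*
$$\delta(R_1)+\dots+\delta(R_r)\le1 .$$

The idea is to let each subfamily tell the others how far along their sequences to go. At any point of $\Omega$, at most one of them is then stopped too early.

## 6. Ville's inequality and countable additivity

6.1. **The main result.**

**Theorem 7.** *Let $\overline P$ be a strongly factorising independent product that is measurable or stationary. If $Z$ is a supermartingale that is bounded below, and $f\in\mathscr B$ satisfies $f\le\limsup_nZ_n$, then $\overline P(f)\le Z_0$.*

*In particular, $\overline P$ is dominated on $\mathscr B$ by the game-theoretic upper expectation, and every non-negative supermartingale $M$ satisfies Ville's inequality*
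$$\overline P\big(\sup\nolimits_nM_n\ge t\big)\le M_0/t,\qquad t>0 .$$

The marginals are arbitrary here. All the Borel almost sure laws of game-theoretic probability therefore hold with lower probability one. For a common possibility space, the game-theoretic upper expectation coincides on $\mathscr B$ with the upper envelope of the countably additive laws of the compatible probability trees [19], so this envelope dominates $\overline P$ too.

6.2. **The excess of a subfamily.** To prove Theorem 7, we compare the defect with a second quantity.

**Definition 5** (Excess). The *excess* $\gamma(R)\in[0,\infty]$ is the supremum of $\overline P(f)$ over all $f\in\mathscr B$ such that $f\le\limsup_n\log M_n$ for some strictly positive supermartingale $M$ that bets on $R$ and has $M_0=1$.

**Proposition 8.** *Let $\overline P$ be an independent product.*

(i) *The excess is monotone and finitely subadditive, and vanishes on finite sets.*

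(ii) *If $\delta(R)\le d$ and $0<d\le1/20$, then $\gamma(R)\le5d^{3/2}$.*

What matters is that the exponent in (ii) exceeds one. If $\mathbb N$ can be divided into $r$ subfamilies of equal defect, then Theorem 6 gives $\gamma(\mathbb N)\le5r^{-1/2}$ for $r\ge20$. Stationarity provides such divisions. Measurability allows us to use random divisions instead, as in Sierpiński's proof that free ultrafilters are not measurable [18]. The splitting of a capital process over sets of indices, used for (i), is familiar from algorithmic randomness [10].

6.3. **Precise marginals.** Here we obtain uniqueness. The joint model is not assumed to be precise.

**Theorem 9.** *Let $\overline P$ be a strongly factorising independent product of precise marginals. If the marginals are uniformly positive, or if $\overline P$ is measurable or stationary, then $\overline P=\lambda$ on $\mathscr B$.*

By Fubini's theorem, $\lambda$ is itself such a product. Examples 1 and 2 show that neither (I) nor factorisation can be dropped from Theorems 7 and 9. Example 3 shows that the alternative side conditions cannot all be dropped.

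## 7. The independent natural extension of a sequence

Let $\mathscr K$ be the set of countably additive Borel probabilities $\mu$ on $\Omega$ such that $\mu\le\overline E_N$ on $\mathscr B_N$ for every finite $N$. Let
$$\overline E(f):=\sup_{\mu\in\mathscr K}\mu(f),\qquad f\in\mathscr B .$$

**Proposition 10.** *For arbitrary marginals, $\overline E$ is a measurable and strongly factorising independent product that coincides with $\overline E_N$ on $\mathscr B_N$ for every finite $N$. For identical marginals it is spreadable.*

This model is defined through countably additive measures. For identical marginals it has a characterisation that mentions neither measures nor limits.

**Theorem 11** (Independent natural extension). *Let the marginals be identical. Every spreadable and strongly factorising independent product $\overline P$ is continuous from below on $\mathscr B$ and satisfies $\overline P\le\overline E$. Hence $\underline E$ is the pointwise smallest lower prevision among these products.*

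## 8. Conclusions

The two approaches to independence in Ref. [5] separate for an infinite sequence, and fair coins show how. Factorisation, even with many-to-one independence, can leave all tail events undecided. Many-to-many independence gives every Borel almost sure law, but not countable additivity. Together they leave Lebesgue measure as the only model on the Borel gambles, and no model on all gambles.

Three questions remain open for imprecise marginals. First, does $\overline E$ dominate every measurable, strongly factorising independent product? Without spreadability, we have proved only the game-theoretic bound. Secondly, can uniform positivity replace measurability in Theorem 7, as it does for precise marginals? Thirdly, for uniformly positive marginals, does independence alone give all the game-theoretic almost sure laws, beyond those that follow from Theorem 3?

## References

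[1] T. Bartoszyński. On covering of real line by null sets. *Pacific Journal of Mathematics*, 131:1–12, 1988.

[2] F. G. Cozman. Concentration inequalities and laws of large numbers under epistemic irrelevance. arXiv:0810.2821.

[3] J. De Bock. Independent natural extension for infinite spaces. *International Journal of Approximate Reasoning*, 104:84–107, 2019.

[4] G. de Cooman and E. Miranda. Weak and strong laws of large numbers for coherent lower previsions. *Journal of Statistical Planning and Inference*, 138:2409–2432, 2008.

[5] G. de Cooman, E. Miranda and M. Zaffalon. Independent natural extension. *Artificial Intelligence*, 175:1911–1950, 2011.

[6] B. de Finetti. *Theory of Probability*. Wiley, 1974–1975.

[7] R. L. Karandikar. A general principle for limit theorems in finitely additive probability. *Transactions of the American Mathematical Society*, 273:541–550, 1982.

[8] A. S. Kechris. *Classical Descriptive Set Theory*. Springer, 1995.

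[9] C. Kuratowski. Sur une caractérisation des alephs. *Fundamenta Mathematicae*, 38:14–17, 1951.

[10] W. Merkle, J. S. Miller, A. Nies, J. Reimann and F. Stephan. Kolmogorov–Loveland randomness and stochasticity. *Annals of Pure and Applied Logic*, 138:183–210, 2006.

[11] E. Miranda and M. Zaffalon. Independent products in infinite spaces. *Journal of Mathematical Analysis and Applications*, 425:460–488, 2015.

[12] I. Montes, E. Miranda, R. Pelessoni and P. Vicig. Sklar's theorem in an imprecise setting. *Fuzzy Sets and Systems*, 278:48–66, 2015.

[13] R. A. Purves and W. D. Sudderth. Some finitely additive probability. *Annals of Probability*, 4:259–276, 1976.

[14] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

[15] M. J. Schervish, T. Seidenfeld and J. B. Kadane. The extent of non-conglomerability of finitely additive probabilities. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 66:205–226, 1984.

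[16] G. Shafer and V. Vovk. *Game-Theoretic Foundations for Probability and Finance*. Wiley, 2019.

[17] W. Sierpiński. Sur un théorème équivalent à l'hypothèse du continu. *Bulletin International de l'Académie des Sciences de Cracovie, Série A*, 1–3, 1919.

[18] W. Sierpiński. Fonctions additives non complètement additives et fonctions non mesurables. *Fundamenta Mathematicae*, 30:96–99, 1938.

[19] N. T'Joens and J. De Bock. Global upper expectations for discrete-time stochastic processes: in practice, they are all the same! arXiv:2102.13075, 2021.

[20] N. T'Joens, J. De Bock and G. de Cooman. A particular upper expectation as global belief model for discrete-time finite-state uncertain processes. *International Journal of Approximate Reasoning*, 131:30–55, 2021.

[21] J. Ville. *Étude critique de la notion de collectif*. Gauthier-Villars, 1939.

[22] P. Walley. *Statistical Reasoning with Imprecise Probabilities*. Chapman and Hall, 1991.

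## Appendix A. Proofs of results

Throughout, *fixing* $X_I$ means applying (I) with that set $I$.

*Proof of Proposition 1.* Fix the variables on which $f$ depends. This shows that $f[g-\overline P(g)]$ and $f[\underline P(g)-g]$ have non-positive upper prevision, and (i) follows. Fixing all variables except $X_n$ shows the same for the $n$-th term of the sum in (1), and for $Z_n-Z_{n-1}$. Subadditivity then gives (ii) and (iii). For the second part of (ii), note that a coherent upper prevision dominated by a linear one equals it. □

*Proof of Theorem 2.* Let $s_n:=1-\max_x\overline P_n(\{x\})$.

Suppose that $\sum_ns_n<\infty$. Choose linear $P_n^*\le\overline P_n$ that give some outcome probability $1-s_n$. Consider all product measures with marginals $P_n\le\overline P_n$ such that $P_n=P_n^*$ for all but finitely many $n$. By the classical Borel–Cantelli lemma, each is concentrated on a countable set, and so integrates all gambles. Their upper envelope has marginals $\overline P_n$, and satisfies (I) by Fubini's theorem.

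Now suppose that $\sum_ns_n=\infty$ and that $\overline P$ is an independent product on all gambles. Call $R$ *rich* if $\sum_{n\in R}s_n=\infty$. Every rich set is the union of two disjoint rich sets. If $R$ is rich, each point of $\mathscr X_R$ has upper probability at most $\prod_{n\in R}(1-s_n)=0$, by Proposition 1(i).

Let $\kappa$ be the least cardinality of a non-null set $A\subseteq\mathscr X_R$, over all rich $R$. It exists because $\Omega$ is not null, and it is infinite. Take such $A$ and $R$, and split $R$ into rich sets $I$ and $O$. Choose injections $\alpha$ and $\beta$ from the projections of $A$ on $\mathscr X_I$ and $\mathscr X_O$ into the initial ordinal $\kappa$. Then $A$ is the union of
$$\{x\in A:\alpha(x_I)\le\beta(x_O)\}\quad\text{and}\quad\{x\in A:\beta(x_O)\le\alpha(x_I)\}.$$
Fix the variables outside $I$. Every section of the first set is a subset of $\mathscr X_I$ of cardinality less than $\kappa$, and is therefore null. So the first set is null. By symmetry so is the second, and hence $A$, a contradiction. □

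*Proof of Theorem 3.* We proceed in three steps.

*Step 1: reduction to disjoint blocks.* Let $g\ge0$ be a gamble that does not depend on $X_1,\dots,X_m$, and let $x$ range over $\mathscr X_{\{1,\dots,m\}}$. By (I), the gambles $\mathbb I_{\{x\}}[g-\overline P(g)]$ have non-positive upper prevision. Their sum has upper prevision zero, so each of them has. With Proposition 1(i), this gives
$$\overline P(\mathbb I_{\{x\}}g)\ge\underline P(\{x\})\overline P(g)\ge c^m\overline P(g).$$
Let $A_k^m$ be the set of points that can be brought into $A_k$ by changing the first $m$ coordinates. It is the union of at most $c^{-m}$ sections of $A_k$. Applying the last inequality to each section gives $\overline P(A_k^m)\le c^{-2m}\overline P(A_k)$.

Choose $0=m_1<m_2<\cdots$ and $k_1<k_2<\cdots$ alternately, as follows. Given $m_j$, take $k_j$ with $\sum_{k\ge k_j}\overline P(A_k)\le2^{-j}c^{2m_j}$. Then take $m_{j+1}$ so large that all $A_k$ with $k<k_j$ depend only on the first $m_{j+1}$ variables. The event
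$$B_j:=\bigcup_{k_j\le k<k_{j+1}}A_k^{m_j}$$
depends only on the block $W_j:=\{m_j+1,\dots,m_{j+2}\}$, and $\overline P(B_j)\le2^{-j}$. Moreover $\limsup_kA_k\subseteq\limsup_jB_j$.

It therefore suffices to show that $B:=\limsup_{j\in J}B_j$ is null, where $J$ is a residue class modulo $3$. The blocks $W_j$, $j\in J$, are disjoint, and contain none of the indices $m_{j+3}$, $j\in J$.

*Step 2: two subfamilies.* Let $J_0$ and $J_1$ be disjoint subsets of $\{j\in J:j\ge\ell\}$. Let $\tau_i$ be the first $j\in J_i$ for which $B_j$ occurs, or $\infty$ if there is none. Fix the variables outside the blocks of $J_0$. This fixes $\tau_1$, so each section of $\{\tau_0<\tau_1<\infty\}$ lies in a *finite* union of events $B_j$ with $j\ge\ell$. Hence this event has upper probability at most $2^{1-\ell}$. By symmetry,
$$\overline P(\tau_0<\infty\text{ and }\tau_1<\infty)\le2^{2-\ell}.$$

*Step 3: a random division.* For $j\in J$, let $H_j$ be the event that $X_{m_{j+3}}$ takes some chosen value. Both $H_j$ and $H_j^c$ have upper probability at most $1-c$. Let $G$ be the event that $B_j\cap H_j$ occurs for some $j\ge\ell$ in $J$, and $B_{j'}\cap H_{j'}^c$ occurs for some $j'\ge\ell$ in $J$. Fixing the variables $X_{m_{j+3}}$, $j\in J$, and using Step 2 gives $\overline P(G)\le2^{2-\ell}$.

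Now fix all the other variables instead. A non-empty section of $B\setminus G$ requires that, for a given infinite set of indices $j$, either all $H_j$ occur or none does. By Proposition 1(i) this is a null event. So $\overline P(B\setminus G)=0$, and $\overline P(B)\le2^{2-\ell}$ for every $\ell$. □

*Proof of Corollary 4.* For (i), let $|h_n|\le b$ with $b>0$. Hoeffding's lemma, applied to each linear prevision dominated by $\overline P_n$, gives $\overline P_n(\exp(t[h_n-\overline P_n(h_n)]))\le\exp(t^2b^2/2)$ for $t\ge0$. By Proposition 1(i) and Markov's inequality,
$$\overline P\Big(\sum_{i\le n}[h_i-\overline P_i(h_i)]\ge n^{2/3}\Big)\le\exp\Big(-\frac{n^{1/3}}{2b^2}\Big).$$
Apply Theorem 3, and repeat the argument for $-h_n$.

For (ii), outer regularity shows that a $\lambda$-null set lies in $\limsup_kA_k$ for some cylinder events with $\sum_k\lambda(A_k)<\infty$. Apply Proposition 1(ii) and Theorem 3. □

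*Proof of Proposition 5.* Both sides are continuous under uniform convergence, so we may assume that $Y_j:=(f_{k,j})_k$ takes finitely many values. Let $K$ be the compact convex set of mass functions for $(Y_1,\dots,Y_r)$ dominated by $\overline P$, and let $K_j$ be the corresponding set for $Y_j$. The law of $Y_j$ under $P_j$ belongs to $K_j$. So it suffices to show that $p_1\times\dots\times p_r\in K$ whenever $p_j\in K_j$.

By Straszewicz's theorem [14, Theorem 18.6], $K_j$ is the closed convex hull of its exposed points. The product is continuous and affine in each factor. We may therefore assume that $p_j$ is the unique maximiser in $K_j$ of the expectation of some function $u_j$ of $Y_j$. Adding a constant makes $u_j>0$.

By factorisation, some $p\in K$ has $p(u_1\cdots u_r)=\prod_j\overline P(u_j)$. Let $A$ be an event of the form $\{Y_1=y_1,\dots,Y_{j-1}=y_{j-1}\}$. By (I), $p(\mathbb I_A[v-\overline P(v)])\le0$ for every function $v$ of $Y_j$. So the law of $Y_j$ given $A$ belongs to $K_j$ whenever $p(A)>0$. It follows that
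$$p(u_1\cdots u_j)\le p(u_1\cdots u_{j-1})\,\overline P(u_j),$$
with equality only if all these conditional laws equal $p_j$. By the choice of $p$, equality holds for every $j$. Hence $p=p_1\times\dots\times p_r$. □

*Proof of Theorem 6.* We may assume that $r\ge2$ and that all the defects are positive. Take $0<d_j<\delta(R_j)$. After subtracting constants, we find uniformly bounded sequences $g_{j,k}\uparrow g_j$ in $\mathscr B_{R_j}$ with
$$\overline P(g_{j,k})\le0\ \text{ for all }k\quad\text{and}\quad\overline P(g_j-d_jw_j)>0,$$
where $w_j:=g_j-g_{j,1}\ge0$. Choose linear previsions $P_j\le\overline P$ with $P_j(g_j)>d_jP_j(w_j)$. Since $P_j(g_{j,1})\le0$, we have $P_j(w_j)\ge P_j(g_j)>0$.

For $\varepsilon>0$, define the finite-valued Borel functions
$$\sigma_j:=\min\{k:g_{j,k}\ge g_j-\varepsilon\},\qquad T_j:=\max_{i\ne j}\sigma_i .$$
Let $W:=\prod_iw_i$, $W_j:=\prod_{i\ne j}w_i$ and $h_j:=W_j\,g_{j,T_j}$. When the variables outside $R_j$ are fixed, $h_j$ becomes a non-negative multiple of some $g_{j,k}$. So $\overline P(h_j)\le0$.

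At each point, $T_j<\sigma_j$ holds for at most one $j$. For that index, $h_j\ge W_jg_{j,1}=W_jg_j-W$. For the others, $h_j\ge W_jg_j-\varepsilon W_j$. Hence
$$\sum_jW_jg_j-W\le\sum_jh_j+\varepsilon\sum_jW_j .$$
Letting $\varepsilon\to0$ gives $\overline P(\sum_jW_jg_j-W)\le0$. Apply Proposition 5 and divide by $\prod_iP_i(w_i)$ to get
$$\sum_jd_j<\sum_j\frac{P_j(g_j)}{P_j(w_j)}\le1 .$$
Now let $d_j\uparrow\delta(R_j)$. □

We next give a Fatou-type form of Eq. (2).

**Lemma 12.** *Let $\delta(R)\le d<1$. Let $Z_n\in\mathscr B_R$ be uniformly bounded below, with $\overline P(Z_n)\le0$. If $f\in\mathscr B$ satisfies $f\le(1-d)\liminf_nZ_n+d\inf_nZ_n$, then $\overline P(f)\le0$.*

*Proof.* Let $Z_n\ge-b$, and choose $C\ge-b$ with $(1-d)C-db\ge\sup f$. The gambles $g_k:=\min\{C,\inf_{n\ge k}Z_n\}$ increase to some $g$, and $\overline P(g_k)\le0$. We have $f\le(1-d)g+dg_1$: by assumption where $\liminf_nZ_n\le C$, and by the choice of $C$ elsewhere. Apply (2). □

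*Proof of Proposition 8.* Fixing the variables outside $R$ shows that, in Definition 5, we may assume that $M$ lives on $R$ and that $f\in\mathscr B_R$.

(i) Monotonicity is immediate. If $R$ is finite, then $f\le\log M_n\le M_n-1$ for some $n$, so $\overline P(f)\le0$ by Proposition 1(iii).

For subadditivity, let $f$ and $M$ be as in the definition of $\gamma(S)$. Take $r\in\mathbb N$ and $\theta\in(0,1)$, and let $C:=\sup|f|+r\log(1/\theta)$. For $R\subseteq S$, define
$$M^R_n:=\prod_{m\le n,\ m\in R}\frac{M_m}{M_{m-1}},\qquad F_R:=\min\Big\{C,\ \limsup_n\log\big(\theta+(1-\theta)M^R_n\big)\Big\}.\tag{3}$$
The process $\theta+(1-\theta)M^R$ is a strictly positive supermartingale that bets on $R$ and starts at $1$. So $\overline P(F_R)\le\gamma(R)$. For every division of $S$ into disjoint, possibly empty, sets $R_1,\dots,R_r$, we claim that
$$\sum_jF_{R_j}\ge f+r\log(1-\theta).\tag{4}$$
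Where some term equals $C$, this holds because all terms are at least $\log\theta$. Elsewhere it follows from $\prod_jM^{R_j}_n=M_n$ and the subadditivity of the limit superior. Take upper previsions in (4) and let $\theta\to0$.

(ii) Let $M$ live on $R$, with $M>0$ and $M_0=1$, and let $f\le\limsup_n\log M_n$. Put $a:=\sqrt{5d}\le1/2$ and $\tau:=\inf\{n:M_n\le1-a\}$. We increase the stakes after time $\tau$:
$$Z_n:=M_n-1+a\big(M_n-M_{\min\{n,\tau\}}\big).$$
This is a supermartingale that lives on $R$, with $Z_0=0$ and $Z_n\ge-2$.

Consider a point where $M_n$ has a finite limit $m$. Then $m>0$, because $f$ is bounded below. We claim that
$$(1-d)\lim_nZ_n+d\inf_nZ_n\ge\log m-2da.\tag{5}$$
We use the inequality $q(m-1)\ge\log m+\log q-(q-1)$ for $q>0$, which is a rearrangement of $qm-1\ge\log(qm)$.

If $\tau=\infty$, then $\lim Z_n=m-1$ and $\inf Z_n\ge-a$. Take $q=1-d$. The left-hand side of (5) is then at least $\log m-d^2-da$, and $d\le a$.

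If $\tau<\infty$, then $\lim Z_n\ge(1+a)(m-1)+a^2$. Take $q=(1-d)(1+a)$. This lies in $[1,1+a]$, so $\log q-(q-1)\ge-a^2/2$. The left-hand side of (5) is then at least
$$\log m-\tfrac12a^2+(1-d)a^2-2d=\log m+a^2\big(\tfrac1{10}-d\big)\ge\log m .$$
This proves (5).

For the remaining points we use Doob's upcrossing strategy, as in Ref. [16]. For rationals $0<u<v$, let $D^{u,v}$ start at $u$, copy the increments of $M$ from each time that $M\le u$ until the next time that $M\ge v$, and stay constant otherwise. It is always at least $v-u$ times the number of completed upcrossings. Choose weights $w_{u,v}>0$ with $\sum w_{u,v}(1+u)<\infty$. Then $D:=M+\sum w_{u,v}D^{u,v}$ is a non-negative supermartingale that lives on $R$, and $D_n\to\infty$ wherever $M_n$ has no finite limit.

For $\varepsilon>0$, apply Lemma 12 to the sequence $Z_n+\varepsilon(D_n-D_0)$ and the gamble $f-2da-\varepsilon D_0$. Its hypotheses hold by Proposition 1(iii) and (5). Letting $\varepsilon\to0$ gives $\overline P(f)\le2da\le5d^{3/2}$. □

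*Proof of Theorem 7.* We first show that $\gamma(\mathbb N)=0$.

*The stationary case.* The shift maps $\mathscr B_R$ onto $\mathscr B_{R+1}$ and preserves order, limits and $\overline P$. So $\delta(R+1)=\delta(R)$. The $r$ residue classes modulo $r$ thus have the same defect, which is at most $1/r$ by Theorem 6. Proposition 8 gives $\gamma(\mathbb N)\le5r^{-1/2}$ for all $r\ge20$.

*The measurable case.* Suppose that $\gamma(\mathbb N)>0$. Then $\gamma(S)>0$, where $S$ is either the set of even or the set of odd numbers. Choose $M$ living on $S$ and $f\in\mathscr B_S$ as in Definition 5, with $\overline P(f)=2\eta>0$. Take $r\ge20$ with $5r^{-1/2}<\eta$, and $\theta$ with $r\log(1-\theta)\ge-\eta$. With $F_R\in\mathscr B_S$ as in (3), let
$$\mathscr A:=\{R\subseteq S:\overline P(F_R)\ge\eta/r\}.$$
By (4), every division of $S$ into $r$ sets has a member in $\mathscr A$.

The set $\mathscr A$ is universally measurable in $\{0,1\}^S$. To see this, take a bijection $n\mapsto n'$ from $S$ to $\mathbb N\setminus S$, and label two values of each $X_{n'}$ as $0$ and $1$. Let $\rho(x):=\{n\in S:x_{n'}=1\}$. The gamble $F(x):=F_{\rho(x)}(x)$ is Borel. Its section at the point of $\mathscr X_{\mathbb N\setminus S}$ that codes $R$ by zeros and ones is $F_R$, and this point depends continuously on $R$. Now use the measurability of $\overline P$.

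Assign the elements of $S$ independently and uniformly to sets $R_1,\dots,R_r$, on an auxiliary countably additive probability space. The sets have the same law, so each lies in $\mathscr A$ with probability at least $1/r$. By Kolmogorov's zero–one law, each almost surely differs in only finitely many elements from a member of $\mathscr A$. By Proposition 8(i), finite changes do not affect the excess. So there is a division with $\gamma(R_j)\ge\eta/r$ for all $j$.

By Theorem 6, one of these sets has defect at most $1/r$. By Proposition 8(ii) its excess is at most $5r^{-3/2}<\eta/r$, a contradiction.

*Conclusion.* Let $Z$ and $f$ be as in the statement, with $Z_0=0$ without loss of generality. For small $t>0$, both $1+tZ_n$ and $1+tf$ are at least $1/2$, and $\log(1+tf)\le\limsup_n\log(1+tZ_n)$. Since $\gamma(\mathbb N)=0$, we get $\overline P(t^{-1}\log(1+tf))\le0$. As $t\to0$, this gamble converges uniformly to $f$, so $\overline P(f)\le0$.

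For Ville's inequality, take $0<t'<t$, stop $M$ when it first reaches $t'$, and apply the result to $t'$ times the indicator of $\{\sup_nM_n\ge t\}$. Then let $t'\uparrow t$. □

*Proof of Theorem 9.* Call $R$ *regular* if $\overline P=\lambda$ on $\mathscr B_R$. We start with a criterion:

(∗) If $\overline P(U)\to0$ as $\lambda(U)\to0$ for open $U\subseteq\mathscr X_R$, then $R$ is regular.

Indeed, by outer regularity the same convergence holds for Borel sets. Every Borel set can be approximated in $\lambda$-measure by finitary events, on which $\overline P=\lambda$. So $\overline P\le\lambda$ on events, hence on non-negative simple gambles, and hence on $\mathscr B_R$. Equality follows because $\lambda$ is linear.

For open $U$, let $Y_n$ be the result of integrating $\mathbb I_U$ over $X_{n+1},X_{n+2},\dots$. This is a non-negative martingale with $Y_0=\lambda(U)$ that is eventually equal to $1$ at each point of $U$. If $\overline P$ is measurable or stationary, Theorem 7 gives $\overline P(U)\le\lambda(U)$, and (∗) finishes the proof.

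Now assume only uniform positivity. We need two facts.

(a) *Of any two disjoint sets, one is regular.* By Theorem 6, one of them, say $R$, has defect at most $1/2$. Write an open $U\subseteq\mathscr X_R$ as an increasing union of finitary events, starting with $\emptyset$. Then (2) gives $\overline P(U)\le2\lambda(U)$, and (∗) applies.

(b) *The union of disjoint regular sets $I$ and $O$ is regular.* For $f\in\mathscr B_{I\cup O}$, let $\bar f(x_I):=\lambda(f(\cdot,x_I))$. Fixing $X_I$ gives $\overline P(f-\bar f)\le0$, so $\overline P(f)\le\overline P(\bar f)=\lambda(f)$.

By (a), we can let $S$ be the even or the odd numbers in such a way that $\mathbb N\setminus S$ is regular. By (b), it remains to show that $S$ is regular. Since $\lambda$ is non-atomic on $\mathscr X_{\mathbb N\setminus S}$, there is a Borel map $\rho$ from this space to the subsets of $S$ under which the elements of $S$ are included independently with probability $1/2$.

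Let $U\subseteq\mathscr X_S$ be open, with $\lambda(U)=e^{-T}$ and $T>0$. With $Y_n$ as above, let $L_n:=Y_n/Y_{n-1}$, or $L_n:=1$ if $Y_{n-1}=0$. Then $0\le L_n\le1/c$, and $L_n=1$ for $n\notin S$. Define
$$\ell_n:=\log\frac{1+L_n}2,\qquad G_R:=\Big\{\sup_n\sum_{m\le n,\ m\in R}\ell_m\ge T/8\Big\},$$
and let $G$ be the Borel event that both $G_{\rho}$ and $G_{S\setminus\rho}$ occur.

Suppose that $R\subseteq S$ is regular, and fix the variables outside $R$. The exponential of the sum in $G_R$ is then a $\lambda$-martingale starting at $1$. The classical maximal inequality [21] gives $\overline P(G_R)\le e^{-T/8}$. By fixing $X_{\mathbb N\setminus S}$ and using (a), we find that $\overline P(G)\le e^{-T/8}$.

Next, there is some $\kappa>0$, depending only on $c$, such that
$$\log\frac{1+L}2\ge\frac12\log L+\kappa\Big(\log\frac{1+L}2\Big)^2\quad\text{for }0<L\le1/c .$$
This is because the difference between the first two terms is $\log\cosh(\frac12\log L)$. Its ratio to the square is continuous and positive for $L\ne1$, tends to $1/2$ as $L\to1$, and tends to $\infty$ as $L\to0$.

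Fix $x_S\in U$ and an $n$ with $Y_n=1$, so that $\prod_{m\le n}L_m=e^T$. With $V:=\sum_{m\le n}\ell_m^2$, we get $\sum_{m\le n}\ell_m\ge T/2+\kappa V$. The sum of the $\ell_m$ over $m\le n$ in $\rho$ thus has $\lambda$-mean at least $T/4+\kappa V/2$ and variance $V/4$. By Chebyshev's inequality, it is less than $T/8$ with probability at most
$$\frac{V/4}{(T/8+\kappa V/2)^2}\le\frac1{\kappa T}.$$
The same holds for $S\setminus\rho$. Since $\mathbb N\setminus S$ is regular, fixing $X_S$ gives $\overline P(U\setminus G)\le2/(\kappa T)$.

Altogether $\overline P(U)\le e^{-T/8}+2/(\kappa T)$, and $S$ is regular by (∗). □

*Proof of Proposition 10.* Let $\mathscr K_R$ be the set of Borel probabilities $\mu$ on $\mathscr X_R$ such that
$$\mu(uv)\le0\tag{6}$$
for all $n\in R$, all gambles $v$ on $\mathscr X_n$ with $\overline P_n(v)\le0$, and all cylinder indicators $u\in\mathscr B_{R\setminus\{n\}}$. For finite $N$, Eq. (1) shows that $\mathscr K_N$ is the set of probabilities dominated by $\overline E_N$. Hence $\mathscr K=\mathscr K_{\mathbb N}$.

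Each $\mathscr K_R$ is weakly compact and contains all products of dominated marginals. By (6), these sets are closed under marginalisation and under products over disjoint index sets. So $\overline E$ coincides on $\mathscr B_R$ with the upper envelope of $\mathscr K_R$. This proves the statements about $\overline E_N$ and spreadability.

By a monotone class argument, (6) extends to all non-negative $u\in\mathscr B_{R\setminus\{n\}}$. Also, countably many instances of (6) imply all the others. So for $\mu\in\mathscr K$, the regular conditional law of $X_{\mathbb N\setminus I}$ given $X_I$ almost surely belongs to $\mathscr K_{\mathbb N\setminus I}$. This gives (I), and therefore $\overline E(fg)\le\overline E(f\,\overline E(g))$ for $f$ and $g$ as in Definition 2. The converse inequality follows by considering products of elements of $\mathscr K_I$ and $\mathscr K_O$.

Finally, the map $(x_I,\mu)\mapsto\mu(f(\cdot,x_I))$ is Borel. So the sets $\{x_I:\overline E(f(\cdot,x_I))>t\}$ are analytic, and therefore universally measurable. □

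*Proof of Theorem 11.* By spreadability, all infinite sets have the same defect. Theorem 6 shows that it is zero, so $\overline P$ is continuous from below on $\mathscr B$. So is $\overline Q:=\max\{\overline P,\overline E\}$. By Propositions 1(ii) and 10, $\overline Q=\overline E$ on finitary gambles.

We use Choquet's capacitability theorem [8, Theorem 30.13]. It applies to a monotone real set function on a compact metric space that is continuous along increasing sequences and outer regular on compact sets. It states that the value on an analytic set is the supremum of the values on its compact subsets.

For $A\subseteq\Omega\times[0,1]$, let $\varphi_A(x):=\sup\{t:(x,t)\in A\}$, with $\sup\emptyset:=0$, and let
$$C(A):=\inf\{\overline Q(g):g\in\mathscr B,\ \varphi_A\le g\le1\}.$$
This set function is monotone, and the infimum is attained. If $A_k\uparrow A$ and $g_k$ is optimal for $A_k$, then so is $\inf_{m\ge k}g_m$. These gambles increase to a gamble that dominates $\varphi_A$. So $C(A_k)\uparrow C(A)$.

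If $A$ is compact, then $\varphi_A$ is upper semicontinuous, and so is the limit of a non-increasing sequence of finitary gambles $u_k\le1$. Let $\mu_k\in\mathscr K$ attain $\overline E(u_k)$. Any weak limit point $\mu$ of this sequence has $\mu(\varphi_A)\ge\inf_k\overline E(u_k)$. Therefore
$$C(A)\le\inf_k\overline E(u_k)\le\overline E(\varphi_A)\le C(A).$$
The open set $\{(x,t):t<u_k(x)+\varepsilon\}$ contains $A$ and has value at most $\overline E(u_k)+\varepsilon$. This gives outer regularity.

Now let $f\in\mathscr B$ with $0\le f\le1$, and apply Choquet's theorem to $\{(x,t):t\le f(x)\}$. It shows that $\overline Q(f)$ is a supremum of values $\overline E(\varphi_A)$ with $\varphi_A\le f$. Hence $\overline P(f)\le\overline E(f)$, and general $f$ follow by rescaling. By Proposition 10, $\overline E$ is itself one of the products under consideration. □

## Appendix B. Counterexamples

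In all three examples $\mathscr X_n=\{0,1\}$. In the first two the marginals are fair.

**Example 1** (Factorisation gives no strong law). Let $\overline V_m(f)$ be the supremum, over the values of $X_{m+1},X_{m+2},\dots$, of the average of $f$ over $X_1,\dots,X_m$. These coherent upper previsions decrease with $m$. Let $\overline V$ be their limit. It has fair marginals and is stationary.

Each $\overline V_m$ is strongly factorising, because both the average and the supremum separate over disjoint sets of variables. So is the limit. If $I$ is finite or cofinite, averaging first over the appropriate finite set of variables gives (I). In particular, the past is irrelevant to the future, and all other variables are irrelevant to any single one.

Yet $\overline V(A)=1$ for every non-empty Borel tail event $A$, such as the event that only finitely many heads occur. ⧫

**Example 2** (Independence does not give Ville's inequality). For finite $B\subseteq\mathbb N$, let $S_B:=\sum_{n\in B}X_n$. We choose integers $1=b_1<b_2<\cdots$ and bounded functions $\psi_t:\mathbb Z\to[0,\infty)$ such that:

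(α) $|\psi_t(u)-\psi_t(v)|\le1/t$ whenever $|u-v|\le b_t$;

(β) if $|B|\ge b_{t+1}$ and $s\in\mathbb Z$, then $|\lambda(\psi_t(S_B+s))-1|\le1/t$ and $\lambda(\psi_t(S_B+s)\ne0)\le2^{-t}$.

Given $b_t$, take a continuous non-negative function $\chi$ of period $1$ and mean $1$ that vanishes outside $[0,2^{-t-1}]$ modulo $1$. Let $\psi_t(u):=\chi(u/m)$ with $m$ large. Then (α) holds. Since $S_B$ becomes uniform modulo $m$ as $|B|\to\infty$, (β) holds for $b_{t+1}$ large enough.

Define
$$q_{j,B,s}:=\frac1j\sum_{t\le j}\psi_t(S_B+s),\qquad\overline Q_j(f):=\sup\{\lambda(fq_{j,B,s}):|B|\ge b_{j+1},\ s\in\mathbb Z\},$$
and let $\overline Q:=\max\{\lambda,\limsup_j\overline Q_j\}$. By (β), this is a coherent upper prevision. By (α), deleting one element of $B$ changes $q_{j,B,s}$ by $o(1)$ as $j\to\infty$, uniformly. So its marginals are fair. It is measurable, because the suprema are countable.

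To verify (I), suppose that $|f|\le1$ and that $\overline Q(f(\cdot,x_I))\le0$ for all $x_I$. Then $\lambda(f(\cdot,x_I))\le0$ for all $x_I$, so $\lambda(f)\le0$. By dominated convergence,
$$e_i:=\int\max\{0,\overline Q_i(f(\cdot,x_I))\}\,d\lambda(x_I)\to0 .$$
Given $j$, $s$ and $B$ with $|B|\ge b_{j+1}$, let $i$ be the number of $t\le j$ with $b_{t+1}\le|B\setminus I|$. We divide the terms of $\lambda(fq_{j,B,s})$ into three groups.

- The terms of $q_{j,B,s}$ with $t\le i$, if any, add up to $(i/j)\,q_{i,B\setminus I,\,s+S_{B\cap I}}$. They contribute at most $(i/j)e_i$.
- The term with $t=i+1$ contributes at most $2/j$.
- For $i+2\le t\le j$ we have $|B\setminus I|<b_t$. By (α), $\psi_t(S_B+s)$ is within $1/t$ of a non-negative function of $X_I$. This term contributes at most $1/(jt)$.

Hence $\overline Q_j(f)\le\max_{1\le i\le j}(i/j)e_i+(3+\log j)/j$, which tends to $0$. So $\overline Q$ is an independent product.

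Finally, let $B_j:=\{1,\dots,b_{j+1}\}$, and let $A_j$ be the event that $\psi_t(S_{B_j})\ne0$ for some $t$ with $\sqrt j<t\le j$. By (β), $\lambda(A_j)\le2^{1-\sqrt j}$ and $\lambda(\mathbb I_{A_j}q_{j,B_j,0})\to1$. The open sets $U_m:=\bigcup_{j\ge m}A_j$ therefore satisfy $\lambda(U_m)\to0$ and $\overline Q(U_m)=1$. For large $m$, Ville's inequality fails for the martingale $\lambda(U_m|X_1,\dots,X_n)$. ⧫

**Example 3** (Some side condition is needed). Let $P_n(\{0\})=1$ for all $n$. Let $e_k$ be the sequence with a single $1$, in position $k$, and let $\mathscr U$ be a free ultrafilter on $\mathbb N$. Then $P(f):=\lim_{k\to\mathscr U}f(e_k)$ is a linear prevision with these marginals. It is multiplicative, and so strongly factorising.

If $I\notin\mathscr U$, then $P(f)=P(f(\cdot,0_I))$. If $I\in\mathscr U$, then $f(e_k)=P(f(\cdot,(e_k)_I))$ for all $k\in I$. In both cases (I) follows.

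But $P$ gives probability one to the event that some $X_n$ equals $1$, whereas $\lambda$ gives it probability zero. Ville's inequality fails for the martingale $X_1+\dots+X_n$. ⧫
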